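# Quasiconvexity as the Maximal Domain of a Multi-Objective Local Search Proximal Algorithm: Cycles, Topology and Pareto Saddles

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far convexity can be relaxed in the inexact multi-objective proximal method of Bento, Ferreira, Soubeyran and Sousa Júnior, whose steps are arbitrary solutions of a first-order inclusion. Their main theorem asserts that accumulation points are Pareto–Clarke critical without any convexity of the improving sets. We show that this is false. In dimension at least two, and for any smooth proximal distance, every objective that is not quasiconvex can be paired with a polyhedral convex objective so that, for all admissible parameters, the method can alternate forever between two noncritical points. Each point is a strict local minimizer of its subproblem. If the distance also has an induced distance, the quasiconvex objectives form the largest class containing the polyhedral ones on which the theorem holds. Failure also occurs without a specially chosen partner. For one objective, it occurs on every compact, regular, noncontractible sublevel set inside the domain of the distance. For smooth distances and suitable weights, it occurs near every nondegenerate Pareto saddle. With the Euclidean distance, a descent test restores the conclusion.

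**Keywords** Multi-objective · Inexact proximal · Improving set · Quasiconvexity · Maximal domain · Pareto saddle

**Mathematics Subject Classification** 90C29 · 90C26 · 49J52

## 1 Introduction

We study the limits of the convergence theory for the inexact multi-objective proximal method of Bento et al. [1]. Each iteration of that method looks for an approximate stationary point of a regularized weighted sum of the objectives. The search is restricted to the *improving set*, on which no objective exceeds its current value. The main claim of [1] is that the improving sets need not be convex: by [1, Theorem 4.1], under summable errors, every accumulation point of a bounded sequence generated by the method is Pareto–Clarke critical. We disprove this claim and identify the largest class of objectives, containing the polyhedral ones, for which it is true.

Improving sets were introduced into proximal methods by Bonnel et al. [2], for convex problems. Later work covers quasiconvex objectives [3], and maxima of smooth functions with convex improving sets [4]. For locally Lipschitz objectives, criticality was obtained in [5] by taking global solutions of the subproblems. Thus these results rely on either convex improving sets or global minimization, whereas [1] dispenses with both. The criticality of limit points is also under study for Bregman methods [6, 7], where the difficulty lies on the boundary of the domain of the kernel. The failures found here take place in the interior, already for the Euclidean distance. We know of no earlier counterexample to [1, Theorem 4.1].

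We establish three obstructions. In each, the steps are exact and no accumulation point is critical.

- **Maximal domain.** Let $n\ge2$ and let the proximal distance be smooth. Every objective that is not quasiconvex has a polyhedral convex partner with which the method cycles, for all admissible parameters (Theorem 4.2). Requiring strict local minimizers does not remove the cycle. For distances that also have an induced distance, this gives an exact characterization (Corollary 4.1). Its form is that of maximal domain theorems in economics, such as the one in [8].
- **Topology.** For one objective and any proximal distance, the method can stay forever on the boundary of any compact, regular, noncontractible sublevel set inside the domain of the distance (Theorem 4.3). The proof uses the deformation argument of Morse theory [9].
- **Pareto saddles.** For any number of objectives, a smooth distance and suitable weights, the method can fail in every neighborhood of a nondegenerate Pareto saddle (Theorem 4.4). The notion of nondegeneracy goes back to Smale [10].

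Section 2 fixes the notation. Section 3 recalls the method and proves two lemmas on steps that make no progress. The main results are in Sect. 4, and their meaning for group dynamics is discussed in Sect. 5. Section 6 concludes.

## 2 Basic Concepts and Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball and $B(x,r)$ for open balls. We set $I:=\{1,\dots,m\}$, denote the unit simplex of $\mathbb R^m$ by $\Delta$, and use $\preceq$ for the componentwise order. Throughout, $C\subset\mathbb R^n$ is nonempty, open and convex.

An *objective* is a function $f:\mathbb R^n\to\mathbb R$ that is bounded below and is the maximum of finitely many $C^1$ functions whose gradients are Lipschitz on $C$. It is *polyhedral* if these functions are affine. For a problem $F=(f_1,\dots,f_m)$ made of objectives, $L>0$ denotes a common Lipschitz constant of all these gradients.

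The following facts are standard; see [11, Sects. 2.1 and 2.3]. The Clarke subdifferential $\partial f(x)$ of an objective is the convex hull of the active gradients. The Clarke derivative $f^\circ(x;v)=\max_{\xi\in\partial f(x)}\langle\xi,v\rangle$ equals the one-sided directional derivative and is upper semicontinuous in $(x,v)$. Consequently,

$$
\langle\xi,y-x\rangle\le f(y)-f(x)+\frac L2\|y-x\|^2,\qquad x,y\in C,\quad \xi\in\partial f(x). \tag{1}
$$

If $f$ is quasiconvex on a convex set $U$, then

$$
\langle\xi,y-x\rangle\le0,\qquad x,y\in U,\quad f(y)\le f(x),\quad \xi\in\partial f(x). \tag{2}
$$

A point $x\in\bar C$ is *Pareto–Clarke critical*, or simply *critical*, if there is no $y\in\bar C$ with $f_j^\circ(x;y-x)<0$ for all $j\in I$. For $x\in C$, this means that $0\in\operatorname{conv}\bigcup_{j\in I}\partial f_j(x)$.

Given $c\in\mathbb R^m$, let $\Omega:=\{x:F(x)\preceq c\}$ and $J(x):=\{j:f_j(x)=c_j\}$. At a noncritical point $x\in\Omega\cap C$, the Clarke normal cone is

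$$
N_\Omega(x)=\sum_{j\in J(x)}\mathbb R_+\,\partial f_j(x). \tag{3}
$$

This is [11, Theorem 2.4.7, Corollary 1], applied to the regular function $\max_j(f_j-c_j)$.

## 3 Framework for Steps Without Progress

Let $d$ be a proximal distance on $C$ in the sense of [12], strongly convex as required in [1]. We use only the following properties: $d\ge0$, $d(y,y)=0$, and $d(\cdot,y)$ is $C^1$ and $\sigma$-strongly convex on $C$ for each $y\in C$. Hence $\nabla_1d(y,y)=0$ and

$$
\langle-\nabla_1d(x,y),y-x\rangle\ge\sigma\|x-y\|^2,\qquad d(x,y)\ge\frac\sigma2\|x-y\|^2,\qquad x,y\in C. \tag{4}
$$

**Definition 3.1** The distance $d$ is *smooth* if $\nabla_1d$ is $C^1$ on $C\times C$. It *has an induced distance* if some $H:C\times C\to\mathbb R_+$ vanishes on the diagonal and satisfies
$$
\langle z-y,\nabla_1d(y,x)\rangle\le H(z,x)-H(z,y),\qquad x,y,z\in C.
$$

An induced distance is assumed in [1, Theorem 4.1]. Bregman distances with $C^2$ kernels have both properties. By the *Euclidean case* we mean $C=\mathbb R^n$ and $d(x,y)=\frac12\|x-y\|^2$, with $\sigma=1$.

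We call the parameters *admissible* if, for some $\gamma_+$,

$$
z^k\in\Delta,\qquad L/\sigma<\gamma_k\le\gamma_+,\qquad \varepsilon_k\ge0,\qquad \sum_k\varepsilon_k<\infty .
$$

The hypotheses of [1, Theorem 4.1] imply these conditions. The method starts at $x^0\in C$ and remains at $x^k$ if this point is critical. Otherwise, with $\Omega_k:=\{x:F(x)\preceq F(x^k)\}$, it selects $x^{k+1}\in C\cap\Omega_k$ such that

$$
0\in\hat\partial_{\varepsilon_k}\big(\langle F(\cdot),z^k\rangle+\gamma_kd(\cdot,x^k)\big)(x^{k+1})+\gamma_k\nabla_1d(x^{k+1},x^k)+N_{\Omega_k}(x^{k+1}).
$$

The function in parentheses is convex on $C$, so its analytic $\varepsilon_k$-subdifferential is its subdifferential plus $\varepsilon_k\mathbb B$; see [1, Sect. 2]. The inclusion therefore reads

$$
-2\gamma_k\nabla_1d(x^{k+1},x^k)\in\sum_{j\in I}z^k_j\,\partial f_j(x^{k+1})+N_{\Omega_k}(x^{k+1})+\varepsilon_k\mathbb B. \tag{5}
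$$

For $\varepsilon_k=0$, this is the first-order condition of the subproblem

$$
\min_{x\in\Omega_k}\ P_k(x):=\langle F(x),z^k\rangle+2\gamma_kd(x,x^k).
$$

A sequence generated in this way is a *run*. A run is *exact* if it satisfies (5) without the error term. An exact run is thus allowed under every error tolerance.

**Definition 3.2** The problem $F$ is *reliable* for $d$ if, for all admissible parameters, every accumulation point of every bounded run is critical.

In these terms, [1, Theorem 4.1] implies that every problem is reliable. Our first lemma shows that the lower bound on $\gamma_k$, which makes $P_k$ convex, also helps a step without progress to satisfy (5).

**Lemma 3.1** *Let $a,b\in C$ be distinct. Suppose that $-\nabla_1d(b,a)=\sum_jw_j\xi_j$, where $w\in\mathbb R^m_+$, $\xi_j\in\partial f_j(b)$, and $f_j(a)\le f_j(b)$ whenever $w_j>0$. Then:*

*(i) $\|w\|_1\ge2\sigma/L$.*

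*(ii) If $F(a)=F(b)$, $b$ is noncritical and $z^k\preceq2\gamma_kw$, then (5) holds without error for $x^k=a$ and $x^{k+1}=b$.*

*Proof* By (4) and (1),
$$
\sigma\|a-b\|^2\le\sum_jw_j\langle\xi_j,a-b\rangle\le\frac L2\|w\|_1\|a-b\|^2,
$$
which gives (i). In (ii), all constraints defining $\Omega_k$ are active at $b$. By (3), the vector $\sum_j(2\gamma_kw_j-z_j^k)\xi_j$ lies in $N_{\Omega_k}(b)$, and (5) follows. □

The second lemma produces the point $b$ from the topology of the improving set.

**Lemma 3.2** *Let $\Omega$ and $J$ be as in Sect. 2, and let $a\in\Omega\cap C$ and $R>0$. Suppose that $K:=\{x\in\Omega\cap C:d(x,a)\le R\}$ is compact and not contractible, and that $0\notin\operatorname{conv}\bigcup_{j\in J(x)}\partial f_j(x)$ for all $x\in K$. Then there is $b\in K\setminus\{a\}$ with*
$$
-\nabla_1d(b,a)\in\sum_{j\in J(b)}\mathbb R_+\,\partial f_j(b).
$$

*Proof* Suppose that there is no such $b$. We show that $K$ is contractible.

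First we contract a neighborhood of $a$. Choose $v$ with $f_j^\circ(a;v)<0$ for $j\in J(a)$. Then choose $\eta>0$ such that $B(a,\eta)\subset C$ and, on this ball,

- $d(\cdot,a)\le R$;
- $f_j<c_j$ for $j\notin J(a)$;
- $f_j^\circ(\cdot\,;h)<0$ for $j\in J(a)$ and $h\in B(v,\eta)$.

Take $t\in\,]0,1]$ with $a+tv\in B(a,\eta)$, and set $r:=\eta t$. For $x\in K\cap B(a,r)$, the segment from $x$ to $a+tv$ lies in $B(a,\eta)$ and has its direction in $tB(v,\eta)$. Each $f_j$ with $j\in J(a)$ is nonincreasing along it, so the segment lies in $K$. Hence $K\cap B(a,r)$ contracts to a point within $K$.

Next, let $K':=\{x\in K:d(x,a)\ge\sigma r^2/2\}$. This set is compact, it omits $a$, and $K\setminus K'\subset B(a,r)$ by (4). For $x\in K'$, our assumptions give
$$
0\notin\operatorname{conv}\Big(\{\nabla_1d(x,a)\}\cup\bigcup_{j\in J(x)}\partial f_j(x)\Big).
$$
By separation and upper semicontinuity, there are a vector $v_x$ and a ball $U_x\subset C$ about $x$ with the following properties. On $U_x$ we have $\langle\nabla_1d(\cdot,a),v_x\rangle<0$. Moreover, for each $j$, either $f_j<c_j$ on $U_x$ or $f_j^\circ(\cdot\,;v_x)<0$ on $U_x$.

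Cover $K'$ by finitely many such balls $U_{x_i}$. Take smooth functions $\psi_i\ge0$, compactly supported in $U_{x_i}$, whose sum is positive on $K'$. Along the flow of $\sum_i\psi_iv_{x_i}$, the function $d(\cdot,a)$ is nonincreasing, and $f_j$ is nonincreasing wherever $f_j\ge c_j$. Thus $K$ is forward invariant. On $K'$, the rate of decrease of $d(\cdot,a)$ is bounded away from zero. After a fixed time, the flow therefore maps $K$ into $K\cap B(a,r)$. Combined with the first part, this contracts $K$. □

## 4 The Limits of the Multi-Objective Proximal Method

We begin with what remains true. The arguments are the usual Fejér and descent arguments, as in [2–5]. We include them because the criticality proof in [1] cannot be used.

**Theorem 4.1** *For admissible parameters, every accumulation point of a bounded run is critical in each of the following cases:*

*(i) $d$ has an induced distance and every $f_j$ is quasiconvex on $C$;*

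*(ii) we are in the Euclidean case, and every $f_j$ is nondecreasing along all rays from a common point $p$;*

*(iii) we are in the Euclidean case, and $P_k(x^{k+1})\le P_k(x^k)$ for all $k$.*

*Proof* We may assume that no iterate is critical. By (3) and (5), there are vectors $u^k=\sum_jw_j^k\xi_j^k$, with $w^k\succeq z^k$ and $\xi_j^k\in\partial f_j(x^{k+1})$, such that

$$
\|u^k+2\gamma_k\nabla_1d(x^{k+1},x^k)\|\le\varepsilon_k. \tag{6}
$$

Suppose that an accumulation point $x^*$ is noncritical. Then there are $y_0\in\bar C$ and $\delta>0$ such that $f_j^\circ(x;y_0-x^*)\le-\delta$ for all $j$ and all $x$ near $x^*$. Since $\|w^k\|_1\ge1$, we get $\langle u^k,y_0-x^*\rangle\le-\delta$ for infinitely many $k$. It therefore suffices to prove that $u^k\to0$.

In case (i), all objectives decrease strictly from $x^*$ toward $y_0$. Hence there is a ball $y+r\mathbb B\subset C$ on which $F\preceq F(x^*)$. As $F(x^*)\preceq F(x^{k+1})$, inequality (2) gives $\langle u^k,x^{k+1}-y\rangle\ge r\|u^k\|$. With $D:=\sup_k\|x^k-y\|$, Definition 3.1 and (6) yield
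$$
H(y,x^k)-H(y,x^{k+1})\ge\frac r{2\gamma_+}\|u^k\|-\frac{D\sigma}{2L}\,\varepsilon_k .
$$
Summing shows that $\sum_k\|u^k\|<\infty$.

In case (ii), we have $\langle u^k,x^{k+1}-p\rangle\ge0$. With $D:=\sup_k\|x^k-p\|$, it follows that
$$
\|x^{k+1}-x^k\|^2\le\|x^k-p\|^2-\|x^{k+1}-p\|^2+D\varepsilon_k/L .
$$
In case (iii), we have
$$
L\|x^{k+1}-x^k\|^2\le\sum_j\big(f_j(x^k)-f_j(x^{k+1})\big).
$$
In both cases $x^{k+1}-x^k\to0$, and (6) gives $u^k\to0$. □

Some additional hypothesis of this kind is necessary.

**Example 4.1** In the Euclidean case with $n=2$, let
$$
F(s,t):=\big(\max\{t-s^2,-1\},\ \max\{-t,-1\}\big),
$$
so that $L=2$. Fix $\alpha\in\,]0,1[$ and put $x^k:=((-1)^k\alpha,0)$. Then $F(x^k)=(-\alpha^2,0)$ for all $k$. At $(\pm\alpha,0)$, the gradients $(\mp2\alpha,1)$ and $(0,-1)$ are linearly independent, so both points are noncritical. Moreover,
$$
x^k-x^{k+1}=\nabla f_1(x^{k+1})+\nabla f_2(x^{k+1}).
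$$
By Lemma 3.1(ii) with $w=(1,1)$, this is an exact run for all admissible parameters. It contradicts [1, Theorem 4.1].

**Remark 4.1** Inequality (12) of [1] bounds a lower limit taken over all iterations. It is then applied along a subsequence converging to one given accumulation point. This is the invalid step.

### 4.1 The Maximal Domain

Call distinct points $x,y$ a *facing pair* of an objective $f$ if
$$
f(x)=f(y),\qquad f^\circ(x;x-y)<0,\qquad f^\circ(y;y-x)<0 .
$$
In particular, $\langle\xi,y-x\rangle>0$ for every $\xi\in\partial f(x)$, and symmetrically at $y$.

**Lemma 4.1** *If an objective $f$ is not quasiconvex on a convex set $U\subset C$, then $U$ contains a facing pair.*

*Proof* There are $a,b\in U$ such that $\varphi(t):=f(a+t(b-a))$ satisfies $\max_{[0,1]}\varphi>\max\{\varphi(0),\varphi(1)\}$. Since $\varphi$ is Lipschitz on $[0,1]$, it maps the set where $\varphi'$ is zero or undefined onto a null set. Choose a level $c$ outside this null set and strictly between the two maxima. Let $]s,t[$ be a component of $\{\varphi>c\}$ in $[0,1]$. Then $\varphi'(s)>0>\varphi'(t)$, so the corresponding points of $U$ form a facing pair. □

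To handle all weights at once, we need a pair whose connecting steps are not normal to the level set.

**Lemma 4.2** *Let $n\ge2$, let $d$ be smooth, and let $f$ be an objective that is not quasiconvex on $C$. Then there is a facing pair $x,y\in C$ such that*

$$
-\nabla_1d(x,y)\notin\mathbb R_+\partial f(x),\qquad-\nabla_1d(y,x)\notin\mathbb R_+\partial f(y). \tag{7}
$$

*Proof* Take a facing pair $\bar x,\bar y$ from Lemma 4.1.

Suppose first that $f$ is quasiconvex on no ball about $\bar x$; the case of $\bar y$ is symmetric. Near $\bar x$, all subgradients have norm at least some $\delta>0$. By smoothness, we also have $\|\nabla_1d(x,y)\|\le\kappa\|x-y\|$ there, for some $\kappa$. Lemma 4.1 gives facing pairs $x,y$ in arbitrarily small balls about $\bar x$. If such a pair violates (7), then Lemma 3.1(i), with $m=1$, gives $\kappa\|x-y\|\ge2\sigma\delta/L$. This is impossible in a small enough ball.

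Otherwise, $f$ is quasiconvex on disjoint open balls $U,V\subset C$ about $\bar x$ and $\bar y$. Put $c:=f(\bar x)$. After shrinking the balls, all $x\in U$ and $y\in V$ with $f(x)=f(y)=c$ form a facing pair. Each ball contains points with $f<c$ and points with $f>c$. Since $n\ge2$, no finite set disconnects a ball, so each ball contains infinitely many points with $f=c$.

Fix $y\in V$. Suppose that $x\in U$ satisfies $f(x)=c$ and violates the first condition in (7). By (2), $x$ then minimizes the strictly convex function $d(\cdot,y)$ on the convex set $U\cap\{f\le c\}$. Thus there is at most one such $x$. The same holds with the roles of $U$ and $V$ exchanged. Now take three points of level $c$ in each ball. At most six of the nine resulting pairs violate (7). □

**Theorem 4.2** *Let $n\ge2$, let $d$ be smooth, and let $f$ be an objective that is not quasiconvex on $C$. Then there are a polyhedral objective $g$ and distinct points $x,y\in C$ with the following properties.*

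*(i) Neither point is critical for $F=(f,g)$.*

*(ii) For all admissible parameters, $x,y,x,y,\dots$ is an exact run for $F$.*

*(iii) In this run, every $x^{k+1}$ is a strict local minimizer of $P_k$ on $\Omega_k$.*

*Proof* Take $x,y$ from Lemma 4.2. Put $\nu:=-\nabla_1d(x,y)$ and fix $\xi\in\partial f(x)$. By (1) and (4),
$$
w_0:=\frac{\langle\nu,y-x\rangle}{\langle\xi,y-x\rangle}\ge\frac{2\sigma}L .
$$
The vector $\zeta_0:=\nu-w_0\xi$ is orthogonal to $y-x$, and it is nonzero by (7). For small $\tau>0$, the direction $v:=x-y-\tau\zeta_0$ satisfies $f^\circ(x;v)<0$ and $\langle\zeta_0,v\rangle<0$. Hence, for $w>w_0$ close to $w_0$, the vector $\zeta:=\nu-w\xi$ belongs to the open set
$$
W_x:=\{\zeta':\langle\zeta',y-x\rangle<0,\ \langle\zeta',v\rangle<0\}.
$$
Choose a finite set $Z_x\subset W_x$ and $r>0$ with $\zeta+r\mathbb B\subset\operatorname{conv}Z_x$. Construct $Z_y$ in the same way, with $x$ and $y$ exchanged, and define
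$$
g(\cdot):=\frac L\sigma\max\Big\{-1,\ \max_{\zeta'\in Z_x}\langle\zeta',\cdot-x\rangle,\ \max_{\zeta'\in Z_y}\langle\zeta',\cdot-y\rangle\Big\}.
$$
The pieces of $g$ are affine, so $F$ has the same constant $L$ as $f$. The pieces indexed by $Z_y$ are negative at $x$, and those indexed by $Z_x$ are negative at $y$. Thus $g(x)=g(y)=0$ and $F(x)=F(y)$. Near $x$, only the pieces indexed by $Z_x$ matter, and $\partial g(x)=(L/\sigma)\operatorname{conv}Z_x$. By symmetry, it suffices to examine the point $x$ and the step from $y$ to $x$.

Both $f^\circ(x;v)$ and $g^\circ(x;v)$ are negative, which proves (i). Next,
$$
\nu=w\,\xi+\frac\sigma L\Big(\frac L\sigma\,\zeta\Big),\qquad 2\gamma_kw>4,\qquad 2\gamma_k\frac\sigma L>2 .
$$
Lemma 3.1(ii) therefore applies for every $z^k\in\Delta$, which proves (ii).

For (iii), let $x+h\in\Omega_k$ be close to $x$. Set $a_1:=f(x+h)-f(x)\le0$ and $a_2:=g(x+h)\le0$. By (1) and the choice of $r$,
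$$
\langle\xi,h\rangle\le a_1+\frac L2\|h\|^2,\qquad\langle\zeta,h\rangle\le\frac\sigma La_2-r\|h\| .
$$
Convexity of $d(\cdot,y)$ gives $d(x+h,y)-d(x,y)\ge-\langle w\xi+\zeta,h\rangle$. Hence
$$
P_k(x+h)-P_k(x)\ge(z_1^k-2\gamma_kw)a_1+\Big(z_2^k-\frac{2\gamma_k\sigma}L\Big)a_2+2\gamma_kr\|h\|-\gamma_kwL\|h\|^2 .
$$
The first two terms are nonnegative. For $\|h\|\le r/(wL)$, the right-hand side is therefore at least $\gamma_kr\|h\|$. □

**Corollary 4.1** *Let $n\ge2$ and $m\ge2$, and let $d$ be smooth and have an induced distance. Let $\mathcal F$ be a class of objectives that contains the polyhedral ones. Then every problem $F\in\mathcal F^m$ is reliable for $d$ if and only if every member of $\mathcal F$ is quasiconvex on $C$.*

*Proof* Sufficiency is Theorem 4.1(i). For necessity, let $f\in\mathcal F$ fail to be quasiconvex on $C$, and take $F=(f,g,\dots,g)$ with $g$ from Theorem 4.2. Repeating $g$ changes neither the improving sets nor the critical points, and it only splits the second weight. □

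For differentiable objectives in the Euclidean case, a single truncated affine partner is enough. The proof rests on the Bunt–Motzkin theorem [13]: if a closed subset of $\mathbb R^n$ is not convex, then some point has two distinct nearest points in it.

**Proposition 4.1** *In the Euclidean case, let $f$ be a $C^1$ objective, and let $c$ be a regular value of $f$ such that $\{f\le c\}$ is not convex. Then either $f$ alone, or $(f,\max\{\ell,-1\})$ for some affine $\ell$, has a cycle of two noncritical points that is an exact run for all admissible parameters.*

*Proof* Let $x\ne y$ be nearest points to some $p$ in $\{f\le c\}$. Then $f(x)=f(y)=c$, and
$$
2(p-x)=w\nabla f(x),\qquad 2(p-y)=w'\nabla f(y)
$$
for some $w,w'>0$. The vector $q:=x+y-2p$ is orthogonal to $y-x$, and
$$
y-x=w\nabla f(x)+q,\qquad x-y=w'\nabla f(y)+q .
$$
Taking inner products with $y-x$ and using (1) gives $w,w'\ge2/L$.

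If $q=0$, Lemma 3.1(ii) applies to $f$ alone. Otherwise, $p$ is not on the line through $x$ and $y$, so $q$ is parallel to neither gradient. Put $\ell:=L\langle q,\cdot-x\rangle$. Then $\ell(x)=\ell(y)=0$ and both points are noncritical. Lemma 3.1(ii) applies with the multipliers $(w,1/L)$ and $(w',1/L)$. □

By Sard's theorem, such a value $c$ exists whenever $f$ is $C^n$ and not quasiconvex.

### 4.2 Topological Obstructions

We now fix the problem, so that no partner may be chosen. By Theorem 4.1(ii), quasiconvexity is then no longer necessary. Nevertheless, reliability remains very restrictive.

**Theorem 4.3** *Let $m=1$ and let $d$ be any proximal distance. Suppose that $\Omega:=\{f\le c\}$ is a compact subset of $C$ that is not contractible, and that $0\notin\partial f(x)$ whenever $f(x)=c$. Then, from every $x^0$ with $f(x^0)=c$, there is a sequence with $f(x^k)=c$ for all $k$ that is an exact run for all admissible parameters. None of its accumulation points is critical.*

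*Proof* Let $f(a)=c$. Apply Lemma 3.2 with $R:=\max_\Omega d(\cdot,a)$, so that $K=\Omega$. We obtain $b\in\Omega\setminus\{a\}$. Since $\nabla_1d(b,a)\ne0$ by (4), the constraint is active at $b$. Thus $f(b)=c$ and $-\nabla_1d(b,a)=w\xi$ with $w>0$ and $\xi\in\partial f(b)$.

Lemma 3.1(i) gives $2\gamma_kw>4$. By Lemma 3.1(ii), the step from $a$ to $b$ is exact. Iterating produces a run in the compact set $\{f=c\}$, which contains no critical point. □

**Corollary 4.2** *Let $C=\mathbb R^n$, and let $f$ be a coercive $C^\infty$ objective whose critical points are all nondegenerate. If $f$ has more than one critical point, then it is reliable for no proximal distance.*

*Proof* The critical values form a discrete set. If $f$ has several global minimizers, a sublevel set slightly above the minimum is disconnected. Otherwise, let $c_1$ be the second lowest critical value. For small $\eta>0$, the pair $(\{f\le c_1+\eta\},\{f\le c_1-\eta\})$ has nonzero relative homology [9, Sects. 3 and 5]. Hence one of these two nonempty sets is not contractible. In both cases Theorem 4.3 applies. □

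**Example 4.2** The function $f(x)=\max\{e^{-\|x\|^2},e^{\|x\|^2-2}\}$ on $\mathbb R^2$ is used in [1, Example 4.2] to illustrate nonconvex improving sets. For $e^{-1}<c<1$, the set $\{f\le c\}$ is an annulus with no critical point on its boundary. Take for $C$ any open disc containing it. By Theorem 4.3, the method can fail from every point of level $c$, for every proximal distance on $C$.

**Remark 4.2** Theorem 4.3 does not extend verbatim to $m\ge2$. In the Euclidean case with $n=1$, the problem $F=(f,\arctan)$ may have disconnected improving sets. However, all accumulation points of a run have the same image under the injective map $F$. A bounded run therefore converges, and its limit is critical by the argument following (6). For several objectives, we use saddles instead.

### 4.3 Pareto Saddles

**Definition 4.1** A point $x^*\in C$ is a *nondegenerate Pareto saddle* of $F$ if:

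- $F$ is $C^2$ near $x^*$, and $DF(x^*)$ has rank $m-1$;
- $\sum_jw_j^*\nabla f_j(x^*)=0$ for some $w^*\in\Delta$ with positive entries;
- the quadratic form of $Q:=\sum_jw_j^*\nabla^2f_j(x^*)$ on $T:=\ker DF(x^*)$ is nondegenerate and takes a negative value.

**Theorem 4.4** *Let $d$ be smooth, and let $x^*$ be a nondegenerate Pareto saddle of $F$. Every neighborhood of $x^*$ contains a compact set without critical points, and a sequence in this set along which $F$ is constant, that is an exact run for all admissible parameters satisfying*
$$
z^k\preceq\frac{3\sigma\gamma_k}L\,w^* .
$$
*This condition holds for $z^k=w^*$. It holds for arbitrary weights if $\gamma_k\ge L/(3\sigma\min_jw_j^*)$.*

*Proof* Assume that $x^*=0$ and $F(0)=0$. Let $M$ be the Hessian of $d(\cdot,0)$ at $0$, which is positive definite. By smoothness, there is $\beta>0$ such that, as $x,y\to0$,

$$
\nabla_1d(x,y)=M(x-y)+o(\|x-y\|),\qquad d(x,y)\le\beta\|x-y\|^2 . \tag{8}
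$$

Choose a basis $\{q_i\}$ of $T$ with $\langle Mq_i,q_l\rangle=\delta_{il}$ and $\langle Qq_i,q_l\rangle=\alpha_i\delta_{il}$. All the $\alpha_i$ are nonzero. For $h=\sum_ih_iq_i$, let $h_+$ and $h_-$ be its parts corresponding to positive and negative $\alpha_i$. Put $|h|^2:=\sum_i|\alpha_i|h_i^2$, so that $\langle Qh,h\rangle=|h_+|^2-|h_-|^2$. Define
$$
\rho:=1+\max\{\|h\|:h\in T,\ |h|\le2\},\qquad\Lambda:=\rho+2\rho\sqrt{2\beta/\sigma}.
$$
Let $\pi$ be the orthogonal projection onto $T$. For small $s>0$, set $\hat x:=\pi x/s$, $c:=-\frac{s^2}2(1,\dots,1)$, $\Omega:=\{F\preceq c\}$, and
$$
E:=\{x\in\Omega:\|x\|\le\Lambda s\},\qquad A:=\{x\in\Omega:\|x\|\le\rho s,\ |\hat x_+|\le1\}\subset E .
$$
All estimates below are uniform on $E$ as $s\to0$.

*Step 1: the shape of $E$.* For $x\in E$, each $\langle\nabla f_j(0),x\rangle$ is bounded above by $O(s^2)$. Their $w^*$-weighted sum is zero and $w^*$ is positive, so each of them is $O(s^2)$ in absolute value. Hence $x=s\hat x+O(s^2)$. Taylor's formula now gives
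$$
\langle w^*,F(x)\rangle=\frac{s^2}2\big(|\hat x_+|^2-|\hat x_-|^2+o(1)\big),
$$
and therefore

$$
|\hat x_-|^2\ge1+|\hat x_+|^2+o(1),\qquad\text{with equality if }F(x)=c. \tag{9}
$$

In particular, $\hat x_-\ne0$, and $\|\pi Q\hat x\|$ is bounded away from zero.

*Step 2: multipliers.* Suppose that $x\in E$, $\omega\in\Delta$ and $\sum_j\omega_j\nabla f_j(x)=O(s)$. Then $\sum_j\omega_j\nabla f_j(0)=O(s)$. The kernel of $DF(0)^\top$ is $\mathbb Rw^*$, and $\pi\nabla f_j(0)=0$ for all $j$. It follows that

$$
\omega=w^*+O(s),\qquad\pi\sum_j\omega_j\nabla f_j(x)=s\big(\pi Q\hat x+o(1)\big). \tag{10}
$$

The last vector is nonzero for small $s$. Hence $E$ contains no critical point.

*Step 3: a sphere in $A$.* Let $S:=\{h\in T:h=h_-,\ |h|=1\}$, a sphere of dimension at least zero. For $h\in S$, consider the system
$$
\langle\nabla f_j(0),y\rangle=-2-2\langle\nabla^2f_j(0)h,h\rangle,\qquad j\in I .
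$$
Its right-hand side is orthogonal to $w^*$, so it has a unique solution $y(h)\in T^\perp$, continuous in $h$. Put $\phi(h):=2sh+s^2y(h)$. Then $f_j(\phi(h))=-2s^2+o(s^2)$ for all $j$, and so $\phi(S)\subset A$.

*Step 4: a successor in $A$.* Let $a\in A$, and let $K$ be the set in Lemma 3.2 with $R:=\beta(2\rho s)^2$. By (4) and (8), $K$ is compact and $\phi(S)\subset K\subset E$. The map $x\mapsto\hat x_-/|\hat x_-|$ is continuous from $K$ to $S$, and it is a left inverse of $\phi$. Since $S$ is not contractible, neither is $K$.

Lemma 3.2 yields $b\in K\setminus\{a\}$ and $w\in\mathbb R^m_+$, supported on $J(b)$, with

$$
-\nabla_1d(b,a)=\sum_jw_j\nabla f_j(b). \tag{11}
$$

By Lemma 3.1(i), $t:=\|w\|_1\ge2\sigma/L$. The left-hand side of (11) is $O(s)$, so (10) applies to $\omega:=w/t$. For small $s$, we obtain

$$
w\succeq\frac34\,t\,w^*\succeq\frac{3\sigma}{2L}\,w^* . \tag{12}
$$

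Thus every constraint is active at $b$, that is, $F(b)=c$.

Projecting (11) onto $T$ and using (8) and (10) gives
$$
\pi M(\hat a-\hat b)+o(1)=t\big(\pi Q\hat b+o(1)\big).
$$
By Step 1, $t$ is bounded above. Taking inner products with $q_i$, we find $\hat a_i=(1+t\alpha_i)\hat b_i+o(1)$. If some $\alpha_i$ is positive and $\alpha$ is the least such value, then
$$
|\hat b_+|\le\frac{|\hat a_+|}{1+2\sigma\alpha/L}+o(1)<1 .
$$
If no $\alpha_i$ is positive, then $\hat b_+=0$. In either case, the equality in (9) gives $|\hat b|^2\le3+o(1)$, whence $\|b\|\le\rho s$. Therefore $b\in A$.

Finally, fix a sufficiently small $s$. Iterate Step 4 from a point of $\phi(S)$, and discard that first point. The resulting sequence lies in $A\cap\{F=c\}$. By (12) and Lemma 3.1(ii), it is an exact run under the stated condition on the weights. □

**Remark 4.3** This failure survives small $C^2$ perturbations of $F$. Indeed, consider the map $(h,w)\mapsto\sum_jw_j\nabla f_j(x^*+h)$, defined for $h\in T$ and $\sum_jw_j=1$. Its domain has dimension $n$, and its derivative at $(0,w^*)$ is injective by Definition 4.1. Its zero therefore persists, and the remaining conditions of Definition 4.1 persist by continuity. Example 4.1 has such a saddle at the origin.

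## 5 Consequences for Group Dynamics

In the distributive justice model of [1], $f_j$ is the loss of the worst-off member of group $j$, and the improving set gives each group a veto. Under the hypotheses of Theorem 4.2, any group whose loss is not quasiconvex can be joined by one group of agents with affine losses so that the society may alternate between two states forever. It pays the cost of change in every period, and no group ever gains. Each new state is a local optimum of that period's problem, and the cycle remains available whatever weights the institution chooses.

With the Euclidean cost, these states are not stationary traps in the sense of [1, Sect. 6]. At a noncritical point, a common descent direction gives a gain of first order at a cost of second order, so small changes are always worthwhile. Example 4.1 therefore also contradicts the nonconvex part of [1, Theorem 6.1].

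The missing requirement is that each change be worthwhile. The veto and the first-order inclusion do not imply it when the improving set is nonconvex. The test in Theorem 4.1(iii) imposes it directly, and any subproblem solver that starts at $x^k$ and never increases $P_k$ passes this test.

## 6 Conclusions

For $n,m\ge2$ and smooth proximal distances with an induced distance, the criticality theorem of [1] extends exactly as far as quasiconvexity, among classes containing the polyhedral objectives. For a fixed problem, it can be defeated by a noncontractible sublevel set of a single objective or by a nondegenerate Pareto saddle, under the hypotheses of Theorems 4.3 and 4.4.

We do not characterize the individual problems that are reliable. For one coercive objective in the Euclidean case, monotonicity along rays from a point is sufficient, and contractibility of the nonempty regular sublevel sets is necessary. The exact condition between these two remains open.
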